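\documentclass[letterpaper,10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\title{\bf Global Stabilization under Actuator Saturation by Time-Invariant Linear Control and Biased Random Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies global stabilization of singular networked cascade control systems with saturating, partially failed actuators and randomly occurring attacks. The plant is regular, impulse free and without delay. Its sampled state is sent over a link on which each packet is independently replaced by zero with probability $\bar\beta$. Stabilization means mean-square convergence from every initial state, together with mean-square exponential stability of the unsaturated loop. It is classical that a saturated linear gain cannot globally stabilize three integrators. We show that random losses remove this obstruction. For every $\bar\beta\in(0,1)$ other than $1/2$ and all but countably many sampling periods, a time-invariant linear finite impulse response controller stabilizes any plant that is stabilizable and has no exponentially unstable mode. The set of probabilities is exact: a single-input chain of three or more integrators has such a controller if and only if $\bar\beta\notin\{0,1/2,1\}$. The result is one of existence, and the controllers constructed have very high order.
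\end{abstract}

\section{INTRODUCTION}

In a networked cascade control system (NCCS), two plants in series are regulated through a communication link. The actuators saturate and lose effectiveness, the link is exposed to attacks, and the controller is usually required to be linear with fixed coefficients. Murugesan and Liu \cite{ML} combined these features for singular plants, modelled triggering and attacks by Bernoulli variables, and gave sufficient matrix inequalities for mean-square admissibility and dissipativity. Their sector bound on the dead zone has slope less than one, so it holds only for commands of limited size. This leaves a basic question open: which saturated plants can a fixed linear controller stabilize \emph{globally} over a randomly attacked link?

Much is known for a perfect link. Bounded feedback can globally stabilize a linear plant exactly when the plant is stabilizable and has no exponentially unstable mode, and the standard designs use nested saturations or sums of saturations \cite{Teel,SSY,YSS}. A saturated linear gain is enough for special plants, including real and complex double integrators \cite{TB,Chitour}; see \cite{ZC} for event-triggered results. It is not enough for a chain of three or more integrators, as Fuller \cite{Fuller} and Sussmann and Yang \cite{SY} proved. For general plants, the linear designs of \cite{LS,XZ} are semi-global.

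Packet loss is normally treated as damage that a design must tolerate \cite{ML,Schenato,TL}. One would therefore expect the obstruction to persist on a lossy link. It is true that specially chosen multiplicative noise can stabilize linear systems \cite{ACW} and that injected dither can reshape a nonlinearity \cite{ZS}. Here, however, the only randomness is one scalar Bernoulli factor whose law is not ours to choose. We know of no earlier result in which it enlarges the class of saturated plants that time-invariant linear control can stabilize globally.

We consider regular, impulse-free plants without delay, state measurements, and independent attacks that replace a packet by zero. Stabilization includes mean-square exponential stability of the unsaturated loop. The contributions are as follows.
\begin{itemize}
\item[(i)] Let $\bar\beta\in(0,1)\setminus\{1/2\}$ and let the sampling period be nonresonant. Then a fixed linear finite impulse response (FIR) controller globally stabilizes any plant that bounded inputs can stabilize at all. It uses no acknowledgement, clock or attack detector, and it tolerates any prescribed partial loss of actuator effectiveness.
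\item[(ii)] For a single-input chain of at least three integrators, no FIR controller works at $\bar\beta=0$ or at $\bar\beta=1/2$. The required memory tends to infinity near both values.
\item[(iii)] The main tool is Lemma \ref{lem:mix}. Away from a hyperplane, one saturation applied to a linear combination of biased Bernoulli variables can imitate, in expectation, a small multiple of any sum of saturations.
\end{itemize}
The lemma uses the symmetry behind von Neumann's procedure for unbiasing a coin \cite{vN}, but keeps the outcomes that his procedure discards. The feedback that we imitate and its triangular coordinates are variants of those in \cite{SSY,YSS}. Its gain margin comes from an identity familiar in forwarding \cite{SJK}, and our hitting-time estimate follows Hajek's method \cite{Hajek}.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\subsection{Cascade Control System}

The primary and secondary plants are
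\[
\Sigma_1:\ \dot{\bar x}_1=A_1\bar x_1+B_1C_2\bar x_2,\qquad
\Sigma_2:\ \mathcal E\dot{\bar x}_2=A_2\bar x_2+B_2\mathbb G\sat(u).
\]
Here $u\in\mathbb R^m$, and $\sat$ clips each component to $[-1,1]$. The fault matrix $\mathbb G=\diag\{g_1,\dots,g_m\}$ is constant and unknown, with $g_i\in[\underline g,1]$ for a known $\underline g>0$. The pair $(\mathcal E,A_2)$ is regular and impulse free, that is, $\det(s\mathcal E-A_2)$ is a nonzero polynomial of degree $\operatorname{rank}\mathcal E$. Eliminating the algebraic variables gives
\begin{equation}\label{eq:ct}
\dot x=\mathcal Ax+\mathcal B\mathbb G\sat(u),
\end{equation}
and $(\bar x_1,\bar x_2)$ is a linear function of $x$ and $\mathbb G\sat(u)$. Every ordinary linear plant arises in this way. With a zero-order hold of period $h$, the samples $x_k=x(kh)$ satisfy
\begin{equation}\label{eq:dt}
x_{k+1}=Ax_k+B\mathbb G\sat(u_k),\qquad A=\exp(\mathcal Ah),\quad B=\int_0^h\exp(\mathcal As)\mathcal B\,ds .
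\end{equation}
Between samples, all plant variables are bounded by a constant times $|x_k|+|u_k|$. Hence it suffices to study \eqref{eq:dt}.

\subsection{Problem formulation}

The attack indicators $\beta_k\in\{0,1\}$, $k\in\mathbb Z$, are independent with mean $\bar\beta$. Put $\gamma_k=1-\beta_k$ and $p=1-\bar\beta$. The received signal and the controller are
\begin{equation}\label{eq:ctrl}
\hat x_k=\gamma_kx_k,\qquad u_k=\sum_{j=0}^{J-1}\mathcal K_j\hat x_{k-j}\qquad(k\ge0),
\end{equation}
with constant matrices $\mathcal K_j$. We call $J$ the memory. The initial data $x_0,\hat x_{-1},\dots,\hat x_{1-J}$ are deterministic and arbitrary. This is the attack model of \cite{ML} with zero attack signal and time-triggered sampling. Unlike \cite{ML}, we send the whole state over the link, place the fault after the saturation, and have no state delay or exogenous disturbance.

\begin{definition}\label{def:stab}
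The controller \eqref{eq:ctrl} is \emph{globally stabilizing} if the following hold for every admissible $\mathbb G$ and all initial data.
\begin{itemize}
\item[(S1)] When $\sat$ is replaced by the identity, $\E|x_k|^2$ decays exponentially.
\item[(S2)] In the saturated loop, $\E|x_k|^2\to0$.
\end{itemize}
\end{definition}

\begin{definition}
Let $\pm\mathrm i\omega$ range over the eigenvalues of $\mathcal A$ on the imaginary axis. The period $h$ is \emph{nonresonant} if no integer combination of the frequencies $\omega$ is a nonzero integer multiple of $2\pi/h$.
\end{definition}

Only countably many periods are resonant, and none is when zero is the only such eigenvalue.

\begin{lemma}\label{lem:mix}
Let $p\in(0,1)\setminus\{1/2\}$ and $\delta>0$, and let $k_1,\dots,k_{\bar q},\bar k,\Lambda$ be row vectors of equal length. There are arbitrarily small $\mu>0$ with the following property. For every $\theta>0$ there are rows $K_0,\dots,K_{J-1}$ such that $\Gamma=\sum_j\gamma_jK_j$ satisfies $\E\Gamma=\mu\bar k$ and
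\begin{equation}\label{eq:mix}
\Big|\E\sat(\Gamma z)-\mu\sum_{q=1}^{\bar q}\sat(k_qz)\Big|\le\delta\mu
\qquad\text{whenever }|\Lambda z|\ge\theta(1+|z|).
\end{equation}
\end{lemma}

\begin{proof}
A \emph{form} is a linear combination of finitely many $\gamma_j$. A \emph{sieve} is a list $H_1,\dots,H_I$ of integer-valued forms of mean zero such that each $H_i$ has a symmetric law given $H_1=\dots=H_{i-1}=0$. Let $\mathcal Z$ be the event that all the $H_i$ vanish. Sieves built on disjoint groups of variables can be concatenated. The result is a sieve, and the groups remain independent given $\mathcal Z$.

Let $Y^1,\dots,Y^s$ be copies of an integer-valued form $Y$ on disjoint groups, where $s$ is a power of two. There is a sieve with $\mathcal Z=\{Y^1=\dots=Y^s\}$. Indeed, concatenate such sieves for the two halves and append $Y^1-Y^{s/2+1}$, which is conditionally a difference of independent, identically distributed variables. Given $\mathcal Z$, the law of $Y^1$ is proportional to $\Pr\{Y=\cdot\}^s$. We call $Y^1$ a \emph{sharpened} copy of $Y$. Its unconditional mean is still $\E Y$.

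Let $\xi$ be a sharpened copy of $\gamma_0$. Given $\mathcal Z$, it takes its less likely value with probability
\[
\rho=\frac{\min(p,1-p)^s}{p^s+(1-p)^s},
\]
which tends to zero as $s\to\infty$ because $p\ne1/2$. If $p<1/2$, put $X=\xi$. If $p>1/2$, choose a large $n$ with $(n+1)p\notin\mathbb Z$. A sum of $n$ of the variables then has the unique mode $\nu=\lfloor(n+1)p\rfloor$, and $0<\nu<n$. Let $Y$ be a copy of this sum on new variables, sharpened until $\Pr\{Y\neq\nu\mid\mathcal Z\}\le\rho^2$, and put $X=Y/\nu-\xi$. In both cases $\E X>0$. Also, given $\mathcal Z$, the form $X$ equals a Bernoulli variable of mean $\rho$ outside an event of probability at most $\rho^2$.

Take such forms $X_1,\dots,X_{\bar q}$ on disjoint groups, and one more, $X_0$, sharpened until $\Pr\{X_0\ne0\mid\mathcal Z\}\le\rho^2$. Let $H_1,\dots,H_I$ be the concatenation of all the sieves, and put
\[
\mu=\rho\Pr(\mathcal Z),\qquad F=\sum_{q=0}^{\bar q}X_qk_q,\qquad
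\Gamma=F+\Big(\sum_{i=1}^IM^{I+1-i}H_i\Big)\Lambda .
\]
Since $\E X_0\ne0$, we can choose the row $k_0$ so that $\E\Gamma=\E F=\mu\bar k$. Note that $\mu$ does not depend on $M$.

Given $\theta$, take $M$ large. Outside $\mathcal Z$, the sum in parentheses has modulus at least $M/2$ and has the sign of the first nonzero $H_i$. For all $z$ as in \eqref{eq:mix} we then have $\sat(\Gamma z)=\sgn(H_i)\sgn(\Lambda z)$. By conditional symmetry, these outcomes contribute exactly zero to the expectation. On $\mathcal Z$ we have $\Gamma=F$, and
\[
\E[\sat(Fz)\mid\mathcal Z]=\rho\sum_{q=1}^{\bar q}\sat(k_qz)+O(\rho^2),
\]
with a constant that depends only on $\bar q$. This proves \eqref{eq:mix} for all small $\rho$.
\end{proof}

\section{Main results}

We first determine which plants can be stabilized when the attack is biased. We then show that the excluded probabilities are true exceptions.

\begin{theorem}\label{thm:pos}
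Let $\bar\beta\in(0,1)\setminus\{1/2\}$ and $\underline g\in(0,1]$, and let $h$ be nonresonant. A globally stabilizing controller \eqref{eq:ctrl} exists if and only if $(\mathcal A,\mathcal B)$ is stabilizable and $\mathcal A$ has no eigenvalue with positive real part.

In that case it can be chosen so that, for every admissible $\mathbb G$ and all initial data, there are $C,a>0$ with
\begin{equation}\label{eq:rate}
\E\big(|x_k|^2+|u_k|^2\big)\le C\exp(-k^a).
\end{equation}
In particular, $x_k\to0$ almost surely. The same controller works for all attack probabilities sufficiently close to $\bar\beta$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $m=1$ and $h>0$. Let $(\mathcal A,\mathcal B)$ be stabilizable, with a zero eigenvalue of multiplicity $d\ge3$ and all other eigenvalues in the open left half-plane. Suppose that a controller \eqref{eq:ctrl} of memory $J$ satisfies (S1), and that
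\begin{equation}\label{eq:bad}
(1-\bar\beta)^J>\tfrac12\qquad\text{or}\qquad|\bar\beta-\tfrac12|<\frac{1}{J2^{J+1}} .
\end{equation}
Then there are initial data for which $|x_k|\to\infty$ with probability at least $1/2$. In particular, (S2) fails.
\end{theorem}

\begin{proof}
Fix $\mathbb G$. By controllability, the modes of \eqref{eq:dt} at the eigenvalue $1$ have coordinates $y=y^{[0]},\dots,y^{[d-1]}$ with
\[
y^{[i]}_{k+1}=y^{[i]}_k+y^{[i+1]}_k,\qquad y_k^{[d]}:=\sat(u_k).
\]
Let $c_j$ be the coefficient of $y$ in $\mathcal K_j$, and put $\bar c=\sum_jc_j$ and $\xi_k=\sum_jc_j\gamma_{k-j}$.

\emph{Step 1: $\bar c<0$.} Since $x_k$ is independent of $\gamma_k$, the mean of the unsaturated loop follows the deterministic loop with gains $p\mathcal K_j$. If $\bar c=0$, that loop has a nonzero constant solution. If $\bar c>0$, the function
\[
s\mapsto p\sum_js^{-j}\mathcal K_j(sI-A)^{-1}B\mathbb G
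\]
tends to $+\infty$ as $s\downarrow1$ and to $0$ as $s\to\infty$. It therefore equals $1$ at some $s>1$, which gives a solution growing like $s^k$. Both cases contradict (S1).

\emph{Step 2: the average input opposes $y$.} Start the stable modes and the controller registers at zero. In the saturated loop the stable modes stay bounded, so for $k\ge J$,
\[
u_k=\xi_ky_k+O\Big(1+\sum_{1\le i<d}|y_k^{[i]}|\Big).
\]
Let $\eta_k=-1$ if $\xi_k<0$, let $\eta_k=0$ if the last $J$ packets were all lost, and let $\eta_k=1$ otherwise. When $|y_k|$ is a sufficiently large multiple of the error term,
\begin{equation}\label{eq:eta}
\sgn(y_k)\sat(u_k)\le\eta_k .
\end{equation}
We claim that $g_0:=-\E\eta_k$ is positive. If all $J$ packets arrive, then $\xi_k=\bar c<0$. This settles the first case of \eqref{eq:bad}.

If $\bar\beta=1/2$, then $\xi_k$ and $\bar c-\xi_k$ have the same law. Hence
\[
\Pr\{\xi_k\ge0\}=\Pr\{\xi_k\le\bar c\}\le\Pr\{\xi_k<0\},
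\]
and $\E\eta_k\le-2^{-J}$. Moving $\bar\beta$ away from $1/2$ changes $\E\eta_k$ by at most $2J|\bar\beta-1/2|$. This settles the second case.

\emph{Step 3: the large-scale motion expands.} Let $\mathcal C\subset\mathbb R^d$ consist of the vectors whose entries are all nonnegative or all nonpositive. Consider a function $Y$ on $[0,\infty)$ with $Y^{(d-1)}$ Lipschitz, such that
\begin{equation}\label{eq:relay}
|Y^{(d)}|\le1\ \text{ a.e.},\qquad \sgn(Y)Y^{(d)}\le-g_0\ \text{ a.e. on }\{Y\ne0\}.
\end{equation}
Suppose that its jet $(Y,\dots,Y^{(d-1)})$ starts in $\mathcal C\setminus\{0\}$, say with nonnegative entries. Then $Y>0$ for small $t>0$, and $Y$ has a first positive zero $T$. On $[0,T]$ we have $Y=P-I$, where $P$ is a polynomial of degree less than $d$ with nonnegative coefficients and
\[
I(t)=\int_0^t\frac{(t-s)^{d-1}}{(d-1)!}G(s)\,ds,\qquad g_0\le G\le1 .
\]
Since $I(T)=P(T)$, for $1\le i<d$ we get
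\[
T^iI^{(i)}(T)>\frac{(d-1)!}{(d-1-i)!}\,I(T)\ge T^iP^{(i)}(T).
\]
Thus $Y^{(i)}(T)<0$ for these $i$. Moreover,
\[
TI'(T)-(d-1)I(T)=\int_0^T\frac{s(T-s)^{d-2}}{(d-2)!}G(s)\,ds\ge g_0\frac{T^d}{d!}\ge g_0I(T),
\]
and therefore
\[
-TY'(T)\ge(d-1+g_0)P(T)-TP'(T)\ge(d-2+g_0)\,TY'(0).
\]
The argument can be repeated from $T$ with $-Y$. As $d\ge3$, the slope $|Y'|$ grows by a factor of at least $1+g_0$ from one zero to the next. The jet does not vanish along the way, and it lies in the interior of $\mathcal C$ just after each of these zeros.

\emph{Step 4: return to the random loop.} Define the scale $R_k=\max_{i<d}|y_k^{[i]}|^{1/(d-i)}$. We claim that some $\epsilon>0$ has the following property. Suppose that $(y_k^{[i]})_{i<d}\in\mathcal C$, that $R:=R_k\ge1/\epsilon$, and that
\begin{equation}\label{eq:reg}
\max_{l\le R/\epsilon}\Big|\sum_{j=0}^{l-1}(\eta_{k+j}+g_0)\Big|\le\epsilon R .
\end{equation}
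Then within $R/\epsilon$ steps the state is again in $\mathcal C$ with scale at least $2R$, and until then the scale stays above $\epsilon R$.

Otherwise, take counterexamples with $\epsilon\to0$. By the Arzel\`a--Ascoli theorem, along a subsequence the functions $R^{i-d}y^{[i]}_{k+\lfloor Rt\rfloor}$ converge locally uniformly to the jet of a function $Y$, starting in $\mathcal C\setminus\{0\}$. On compact intervals where $Y\ne0$, the size of $y$ is of order $R^d$, while the error term of Step 2 is $O(R^{d-1})$. So \eqref{eq:eta} and \eqref{eq:reg} imply \eqref{eq:relay}. By Step 3, the jet reaches the interior of $\mathcal C$ with scale greater than $2$ in finite time, without vanishing. This contradicts the choice of the counterexamples.

Apart from its first $J$ terms, the sum in \eqref{eq:reg} is independent of the past and splits into $J$ sums of independent, bounded, centred variables. By Kolmogorov's inequality, \eqref{eq:reg} fails with conditional probability at most $C/R$. Start in $\mathcal C$ with a large scale $R_0$ and apply the claim repeatedly. The scales at least double, so the total failure probability is at most $2C/R_0\le1/2$. If no failure occurs, then $R_k\to\infty$.
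\end{proof}

\begin{corollary}\label{cor}
For a plant as in Theorem \ref{thm:neg} and any $h>0$, a globally stabilizing controller \eqref{eq:ctrl} exists if and only if $\bar\beta\notin\{0,\frac12,1\}$.
\end{corollary}

\begin{proof}
Every $h$ is nonresonant, so Theorem \ref{thm:pos} gives sufficiency. For $\bar\beta\in\{0,\frac12\}$, condition \eqref{eq:bad} holds for every $J$. For $\bar\beta=1$ the loop is open.
\end{proof}

These results give a new use for a Bernoulli transmission switch like that of \cite{ML}. Suppose the sensor sends each sample independently with probability $\bar\alpha$, and an unsent sample is read as zero. Then $p=\bar\alpha(1-\bar\beta)$. At $\bar\beta=0$ and at $\bar\beta=1/2$, withholding an arbitrarily small random fraction of the packets therefore restores the conclusion of Theorem \ref{thm:pos}.

\section{Numerical example}

The values below follow directly from the theorems and involve no simulation. Consider
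\[
A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
\mathcal E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\quad
B_1=B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad
C_2=\begin{bmatrix}1&0\end{bmatrix}.
\]
Here $\det(s\mathcal E-A_2)=s$, and \eqref{eq:ct} is a triple integrator.

\textbf{Case 1:} $\bar\beta=0$ or $\bar\beta=0.5$. No controller \eqref{eq:ctrl} is globally stabilizing.

\textbf{Case 2:} $\bar\beta=0.02$, the value used in \cite{ML}. A globally stabilizing controller exists for every $h$ and every $\underline g>0$. Since $0.98^{34}>1/2$, its memory must be at least $35$.

\textbf{Case 3:} $\bar\beta=0.75$. A controller again exists. The simplest nontrivial building blocks in Lemma \ref{lem:mix} look like
\[
\Gamma=\gamma_0k_1+\big[M^3(\gamma_0-\gamma_1)+M^2(\gamma_2-\gamma_3)+M(\gamma_0-\gamma_2)\big]\Lambda .
\]
For large $M$ and $z$ as in \eqref{eq:mix}, the fourteen nonconstant loss patterns cancel in $\E\sat(\Gamma z)$. The block applies $k_1$ with probability $1/256$. With probability $81/256$ it vanishes and leaves the actuator to other blocks, however large $k_1z$ is. At $\bar\beta=0.5$ these two probabilities are equal, and sharpening cannot separate them.

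\section{CONCLUSIONS}

With nonresonant sampling and independent packet losses of any probability in $(0,1)$ other than one half, time-invariant linear state feedback with finite memory globally stabilizes the same saturated plants as nonlinear feedback. For chains of three or more integrators, both the perfect link and the fair link fail.

The construction uses a very long memory, widely separated coefficients and exact cancellations, and the constants in \eqref{eq:rate} are very large. We do not claim that it is a practical design. We have not treated resonant sampling or correlated attacks, and we do not know whether (S2) alone can be achieved at $\bar\beta=1/2$ when (S1) is given up.

\section{Appendix}

In the first three subsections, $(A,b)$ is a controllable single-input pair whose eigenvalues all have the form $\exp(\pm\mathrm i\omega h)$, with $h$ nonresonant for the frequencies $\omega$. Put $\bar\kappa=1/\underline g$.

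\subsection{Coordinates and a Lyapunov function}

Let $U=\diag\{U_1,\dots,U_r\}$ have the same characteristic polynomial as $A$. Each $U_i$ is either the scalar $1$, with $\omega_i=0$, or the plane rotation by $\omega_ih$, with $\omega_i>0$. Write $z=(z^1,\dots,z^r)$ accordingly. Let $e_i$ be the first unit vector of block $i$, and let $e$ stack the $e_i$. For weights $1=a_1\ge\dots\ge a_r>0$ and $0<\epsilon<1$, define
\[
(Nz)^i=e_i\sum_{j<i}a_je_j^Tz^j,\qquad A_\epsilon=U(I+\epsilon N).
\]

The pair $(A_\epsilon,Ue)$ is controllable. Otherwise some complex row $\ell\neq0$ satisfies $\ell e=0$ and $\ell(I+\epsilon N)=s\ell U^{-1}$ with $|s|=1$. Its first nonzero block obeys
\[
\ell^j(I-\epsilon a_je_je_j^T)=s\ell^jU_j^{-1}.
\]
Comparing norms gives $\ell^je_j=0$. Then $\ell^j$ is an eigenvector of $U_j$ with zero first entry, which is impossible. Controllable single-input pairs with the same characteristic polynomial are similar. Hence $(A,b)$ is similar to $(A_\epsilon,tUe)$ for every $t\ne0$.

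On a block of dimension $d_i\in\{1,2\}$, let $\Phi(\xi)$ be $d_i$ times the average of $\int_0^{o^T\xi}\sat(s)\,ds$ over unit vectors $o$. This function is radial, and its gradient is Lipschitz and points along $\xi$. Moreover,
\begin{equation}\label{eq:Phi}
\min(|\xi|,1)\le|\nabla\Phi(\xi)|\le\min(|\xi|,2),\qquad |\xi-\nabla\Phi(\xi)|\le(|\xi|-1)_+ .
\end{equation}
Define
\[
S_i(z)=a_ie_i^T\nabla\Phi(z^i),\quad S=\sum_{i=1}^rS_i,\quad S_{\rm lin}z=\sum_{i=1}^ra_ie_i^Tz^i,\quad f_\kappa(z)=Nz-\kappa eS(z).
\]
The feedback to be imitated is $-S$. Increments are measured in the norm
\[
\|\Delta\|_z=\max_i\frac{|\Delta^i|}{n_i(z)},\qquad n_i(z)=1+\sum_{j<i}|z^j| .
\]
Fix $L_0$ such that $\frac1L\sum_{l=0}^{L-1}(e_i^TU_i^l\xi)^2\ge\frac13|\xi|^2$ for all $L\ge L_0$, all $i$ and all $\xi$.

\begin{lemma}\label{lem:W}
There are weights $a_i$, constants $c,C,\varsigma>0$, a $C^1$ function $W\ge0$ of polynomial growth, and a function $\Omega$ with the following properties.
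\begin{itemize}
\item[(a)] $W(Uz)=W(z)$ and $1\le\Omega\le C(1+W)^{1-\varsigma}$.
\item[(b)] $|\nabla W(z)\Delta|\le C\Omega(z)\|\Delta\|_z$. If $\|\Delta\|_z\le1$, then also
\[
|W(z+\Delta)-W(z)-\nabla W(z)\Delta|\le C\Omega(z)\|\Delta\|_z^2 .
\]
\item[(c)] Let $|z|\ge1$, $\kappa\in[1,\bar\kappa]$, $L\ge L_0$, and $\|\zeta_l-z\|_z\le\delta$ for $0\le l<L$. Then
\[
\nabla W(z)\bar f\le(-c+C\delta)\,\Omega(z),\qquad\text{where }\ \bar f=\frac1L\sum_{l=0}^{L-1}U^{-l}f_\kappa(U^l\zeta_l).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $V_i=\sum_{j\le i}a_j\Phi(z^j)$ and $X=\sum_{j\le i}S_j(z)$. For any real $Y$ and $\kappa\ge1$, \eqref{eq:Phi} gives
\begin{align}
\nabla V_i(z)\big[Nz-\kappa e(X+Y)\big]
&\le\tfrac12X^2-\tfrac12\sum_{j\le i}S_j^2-\kappa X(X+Y)+2r\sum_{j<i}(|z^j|-1)_+\nonumber\\
&\le-\tfrac12\sum_{j\le i}S_j^2+\tfrac12\kappa^2Y^2+2r\sum_{j<i}(|z^j|-1)_+ .\label{eq:pass}
\end{align}
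Apply this at $U^lz$ with $Y=\sum_{j>i}S_j(U^l\zeta_l)$. Then $|Y|\le2ra_{i+1}$, where $a_{r+1}=0$. The first $i$ blocks of the bracket differ from those of $f_\kappa(U^l\zeta_l)$ by at most $C\delta n_i(z)$. Since $V_i$ is invariant under $U$, averaging over $l$ gives
\begin{equation}\label{eq:Vi}
\nabla V_i(z)\bar f\le-D_i+C_0a_{i+1}^2+2r\sum_{j<i}(|z^j|-1)_++C\delta n_i,
\end{equation}
where $D_i=\frac16\sum_{j\le i}a_j^2\min(|z^j|,1)^2$ and $C_0=2r^2\bar\kappa^2$.

Put $W_1=V_1$, $\Omega_1=1$ and $E_1=D_1$. With $P_i=(W_i-a_i/4)_+$ and constants $M_i>0$, define
\begin{align*}
W_{i+1}&=V_{i+1}+M_i(P_i^2+P_i^3),\\
\Omega_{i+1}&=(1+W_i)^2\,\Omega_i,\\
E_{i+1}&=D_{i+1}+(2P_i+3P_i^2)\,\Omega_i .
\end{align*}
For any choice of the constants we have $(1+W_i)^3\le C(1+W_{i+1})$ and $n_{i+1}\le C(1+W_i)$. By induction,
\begin{equation}\label{eq:growth}
n_i^2\le C\Omega_i,\qquad \Omega_i\le C(1+W_i)^{1-3^{1-i}} .
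\end{equation}

Next, $E_i/\Omega_i$ has a positive lower bound on $\{W_i\ge\eta\}$ for each $\eta>0$. This is clear for $i=1$. For $i+1$, fix a small $\eta'>0$. Where $P_i\ge\eta'$, the second term of $E_{i+1}$ is at least a constant times $\Omega_{i+1}$. Where $P_i<\eta'$, the function $\Omega_{i+1}$ is bounded and $V_{i+1}\ge\eta/2$, so $D_{i+1}$ is bounded below.

We now choose the constants so that
\begin{equation}\label{eq:Wi}
\nabla W_i(z)\bar f\le-E_i+C_0a_{i+1}^2+C\delta\Omega_i .
\end{equation}
For $i=1$ this is \eqref{eq:Vi}. The functions $W_i,\Omega_i,E_i$ do not involve $a_{i+1},\dots,a_r$. Let $2c_i$ be the infimum of $E_i/\Omega_i$ on $\{W_i\ge a_i/4\}$. Choose $a_{i+1}\le a_i$ with $C_0a_{i+1}^2\le c_i$, and put $M_i=(1+r^2/a_i)/c_i$. Then $\nabla W_i\bar f\le(-c_i+C\delta)\Omega_i$ wherever $P_i>0$. Since $\Phi(\xi)\ge|\xi|-\frac12$, we also have $(|z^j|-1)_+\le P_i/a_i$ for $j\le i$. These two facts and \eqref{eq:Vi} give \eqref{eq:Wi} for $i+1$.

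Take $W=W_r$ and $\Omega=\Omega_r$. Then (a) follows from \eqref{eq:growth}. Property (c) follows from \eqref{eq:Wi}, because $W$ has a positive lower bound on $\{|z|\ge1\}$.

Finally, we prove (b) for each pair $(W_i,\Omega_i)$ by induction. The linear term of $V_i$ is at most $Cn_i\|\Delta\|_z$ and its remainder is at most $Cn_i^2\|\Delta\|_z^2$, as required by \eqref{eq:growth}. By the induction hypothesis, $W_i$ changes by at most $C\Omega_i\|\Delta\|_z\le C(1+W_i)$. Hence the linear term of $P_i^2+P_i^3$ is at most $C\Omega_{i+1}\|\Delta\|_z$, and its remainder is at most
\[
C\big[(1+W_i)^2\Omega_i+(1+W_i)\Omega_i^2\big]\|\Delta\|_z^2\le C\Omega_{i+1}\|\Delta\|_z^2 .\qedhere
\]
\end{proof}

The weights $a_i$ are fixed from now on.

\subsection{Time spent near the exceptional hyperplane}

Lemma \ref{lem:mix} gives no information near $\{\Lambda z=0\}$. We choose $\Lambda$ so that no bounded input can keep the state there.

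\begin{lemma}\label{lem:thin}
There is a row $\Lambda$ with the following property. For all $\tau,\bar\nu,\eta>0$ there are $\theta>0$ and $L_1$ such that the following holds for $L\ge L_1$ and $\epsilon=\tau/L$. Suppose that $|z_0|\ge1$ and, for $0\le l<L$,
\[
|z_{l+1}-A_\epsilon z_l-\epsilon Ue\nu_l|\le\epsilon^2,\qquad|\nu_l|\le\bar\nu,\qquad|U^{-l}z_l-z_0|\le\tfrac12|z_0| .
\]
Then $|\Lambda z_l|<\theta(1+|z_l|)$ for at most $\eta L$ of these indices.
\end{lemma}

\begin{proof}
Identify each planar block with $\mathbb C$, so that $U_i$ is multiplication by $\exp(\mathrm i\omega_ih)$ and $e_i=1$. Let $z_\omega$ collect the $r_\omega$ blocks of frequency $\omega$. By nonresonance, the mean of $U^{-l}NU^l$ over $l$ does not couple different frequencies. It acts on $z_\omega$ by a real, strictly lower triangular matrix $N_\omega$, whose entries below the diagonal are $a_j$ if $\omega=0$ and $a_j/2$ otherwise.

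Thus $(N_\omega,\mathbf 1)$ is controllable, where $\mathbf 1$ is the vector of ones. Choose a real row $\Lambda_\omega$ such that $\Lambda_\omega N_\omega^j\mathbf 1$ is $0$ for $j<r_\omega-1$ and $1$ for $j=r_\omega-1$. The rows $\Lambda_\omega N_\omega^j$, $j<r_\omega$, are then independent. Put
\[
\Lambda z=\sum_\omega\operatorname{Re}(\Lambda_\omega z_\omega).
\]

Suppose the conclusion fails along a sequence with $\theta\to0$ and $L\to\infty$. Interpolate $U^{-l}z_l/|z_0|$ linearly at the times $l\epsilon$. These functions are uniformly Lipschitz on $[0,\tau]$, so a subsequence converges uniformly to some $\xi$ with $|\xi|\ge1/2$. Passing to weak limits in the recursion gives
\[
\dot\xi_\omega=N_\omega\xi_\omega+\mathbf 1\nu_\omega(t)\quad\text{a.e.},
\]
with bounded complex scalar functions $\nu_\omega$.

Let $Z$ be the set of times at which all the $\Lambda_\omega\xi_\omega$ vanish. A Lipschitz function has zero derivative almost everywhere on its zero set. Differentiating repeatedly, we obtain $\Lambda_\omega N_\omega^j\xi_\omega=0$ for all $j<r_\omega$, and hence $\xi=0$, almost everywhere on $Z$. So $Z$ has measure zero.

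Let $\mathbb T$ be the closure of $\{U^l\}$. By Kronecker's theorem and nonresonance, it is also the closure of $\{\diag(\exp(\mathrm i\omega_is)):s\in\mathbb R\}$. It is therefore a connected torus, possibly a single point. For $t\notin Z$, the analytic function $R\mapsto\Lambda R\xi(t)$ is not identically zero on $\mathbb T$, so its zero set has Haar measure zero. Consequently, for small $\alpha>0$, the closed set
\[
\{(t,R)\in[0,\tau]\times\mathbb T:\ |\Lambda R\xi(t)|\le\alpha\}
\]
has normalized measure less than $\eta$. By Weyl's theorem, the points $(l\epsilon,U^l)$, $0\le l<L$, become equidistributed in $[0,\tau]\times\mathbb T$. Far along the sequence, every index with $|\Lambda z_l|<\theta(1+|z_l|)$ gives a point of this closed set. This is a contradiction.
\end{proof}

\subsection{One actuator}

Call a random sequence $w_k$ \emph{fast} if, for some $C,a>0$, we have $|w_k|\le C(1+k)^C$ surely and $\E|w_k|^2\le C\exp(-k^a)$. Write $\E_k$ for expectation given $\{\gamma_j:j<k\}$.

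\begin{proposition}\label{prop}
Let $p\in(0,1)\setminus\{1/2\}$. There is a controller \eqref{eq:ctrl} for
\[
x_{k+1}=Ax_k+bg\sat(u_k)+w_k
\]
with the following properties, for every $g\in[\underline g,1]$, all initial data, and every disturbance such that $w_k$ is a function of $\gamma_0,\dots,\gamma_k$.
\begin{itemize}
\item[(i)] Without saturation, if $\E|w_k|^2$ decays exponentially, so do $\E|x_k|^2$ and $\E|u_k|^2$.
\item[(ii)] With saturation, if $w$ is fast, so are $x$ and $u$.
\end{itemize}
Both properties persist when $p$ is changed slightly and the controller is kept.
\end{proposition}

\begin{proof}
\emph{Step 1: the controller.} Fix a small $\delta>0$, depending only on $p$ and on the data of Lemma \ref{lem:W}. On a planar block, $S_i$ is the average over the unit circle of $2a_i(e_i^To)\sat(o^Tz^i)$. As a function of the angle, this integrand has total variation bounded independently of $z$, so its Riemann sums converge uniformly in $z$. Round the coefficients to rationals, absorb their signs into $\sat$, and repeat terms. This gives rows $k_q$ and an integer $D\ge1$ with
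\[
\Big|S(z)+D^{-1}\sum_q\sat(k_qz)\Big|\le\delta\quad\text{for all }z .
\]
Now make the following choices, in this order.
\begin{enumerate}
\item Apply Lemma \ref{lem:mix} with $\bar k=-DS_{\rm lin}$ and the row $\Lambda$ of Lemma \ref{lem:thin}. Take $\mu$ so small that $\lambda:=D\mu\le\delta$.
\item Put $\tau=\delta\lambda^2$. Take $\theta$ from Lemma \ref{lem:thin} with $\bar\nu=\bar\kappa/\lambda$ and $\eta=\delta\lambda$.
\item Take the rows $K_0,\dots,K_{J-1}$ that Lemma \ref{lem:mix} provides for this $\theta$.
\item Take a large integer $L$ and put $\epsilon=\tau/L$.
\end{enumerate}
Let $\Gamma_k=\sum_j\gamma_{k-j}K_j$ and $\phi(z)=\E\sat(\Gamma_kz)$. Then
\begin{equation}\label{eq:imit}
\E\Gamma_k=-\lambda S_{\rm lin},\qquad|\phi(z)+\lambda S(z)|\le2\delta\lambda\ \text{ if }|\Lambda z|\ge\theta(1+|z|).
\end{equation}
Choose $T$ with $TAT^{-1}=A_\epsilon$ and $Tb=\epsilon Ue/(\lambda\underline g)$. The controller is
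\[
\mathcal K_j=K_jTA^j .
\]

Put $z_k=Tx_k$, $\tilde w_k=Tw_k$ and $\kappa=g/\underline g\in[1,\bar\kappa]$. Let $v_k=\sat(u_k)$, or $v_k=u_k$ in the unsaturated loop. Then
\begin{equation}\label{eq:z}
z_{k+1}=A_\epsilon z_k+\epsilon\frac\kappa\lambda Uev_k+\tilde w_k .
\end{equation}
For $k\ge J$ we have $u_k=\sum_j\gamma_{k-j}K_jA_\epsilon^jz_{k-j}$, and therefore
\begin{equation}\label{eq:pred}
|u_k-\Gamma_kz_k|\le C'\sum_{j=1}^J\big(\epsilon|v_{k-j}|+|\tilde w_{k-j}|\big).
\end{equation}
In Steps 1--3, the constants $C$ do not depend on $\delta$ or on the four choices. The constants $C'$ may depend on $\delta$ and on the first three choices, but not on $\epsilon$.

\emph{Step 2: drift outside the unit ball.} Consider the saturated loop. Let $k\ge J$, let $z=z_k$ satisfy $|z|\ge1$, and assume $|\tilde w_t|\le\epsilon^2$ for $t\ge k-J$. Put $\zeta_l=U^{-l}z_{k+l}$. Since $N$ is strictly block triangular, induction on the blocks gives
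\begin{equation}\label{eq:slow}
\|\zeta_l-z\|_z\le C\tau/\lambda\le C\delta\qquad(0\le l\le L).
\end{equation}
For small $\delta$ this implies $|\zeta_l-z|\le|z|/2$, so Lemma \ref{lem:thin} applies to every sample path. By \eqref{eq:z},
\begin{equation}\label{eq:incr}
\zeta_L-z=\tau\bar f+\epsilon\frac\kappa\lambda\sum_{l=0}^{L-1}U^{-l}e\,\big(v_{k+l}+\lambda S(z_{k+l})\big)+O(\tau\epsilon).
\end{equation}

For $t\ge k+J$, the row $\Gamma_t$ is independent of $\{\gamma_j:j<t-J\}$, and hence of $\tilde z=A_\epsilon^Jz_{t-J}$. By \eqref{eq:z} and \eqref{eq:pred}, both $|z_t-\tilde z|$ and $|u_t-\Gamma_t\tilde z|$ are at most $C'\epsilon$. The functions $\sat$ and $\phi$ are globally Lipschitz, so
\[
|\E_kv_t-\E_k\phi(z_t)|\le C'\epsilon .
\]
The bound in \eqref{eq:imit} applies at all but $\delta\lambda L$ of the $L$ times, and $|\phi+\lambda S|\le C$ always. It follows that
\[
\frac1L\sum_{l=0}^{L-1}\big|\E_k\big(v_{k+l}+\lambda S(z_{k+l})\big)\big|\le C\delta\lambda+C'\epsilon+\frac{CJ}L ,
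\]
which is at most $C\delta\lambda$, with a larger $C$, once $L$ is large.

Now apply Lemma \ref{lem:W} to $W(z_{k+L})=W(\zeta_L)$. The first term of \eqref{eq:incr} contributes at most $\tau(-c+C\delta)\Omega(z)$. The other terms contribute at most $C\delta\tau\Omega(z)$ in expectation. By \eqref{eq:slow}, the Taylor remainder is at most $C(\tau/\lambda)^2\Omega(z)=C\delta\tau\Omega(z)$. For small $\delta$ we conclude that
\begin{equation}\label{eq:drift}
\E_kW(z_{k+L})-W(z_k)\le-\tfrac12c\tau\,\Omega(z_k),\qquad|W(z_{k+L})-W(z_k)|\le C\Omega(z_k).
\end{equation}

\emph{Step 3: the unsaturated regime.} Let $Q(z)=\frac12\sum_ia_i|z^i|^2$. The computation in \eqref{eq:pass} gives, for every $\kappa'\ge1$,
\[
\nabla Q(z)(N-\kappa'eS_{\rm lin})z\le-\tfrac12\sum_i(a_ie_i^Tz^i)^2 .
\]
For an integer $L'\ge\max(J,L_0)$, put
\[
\Xi_k=\sum_{l=0}^{L'-1}U^{-l}\Big(N+\frac\kappa\lambda e\Gamma_{k+l}\Big)U^l .
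\]
Since $\E_k\Gamma_{k+l}=-\lambda S_{\rm lin}$ for $l\ge J$, we have $\E_k\nabla Q(z)\Xi_kz\le(-a_r^2L'/6+C')|z|^2$, with $C'$ independent of $L'$. Fix $L'$, independently of $\epsilon$, so that this is at most $-3|z|^2$. From here on, $C'$ may depend on $L'$.

For $k\ge J$, put
\[
\bar v_k=\max_{1\le j\le J}|v_{k-j}|,\qquad\bar w_k=\max_{k-J\le t<k+L'}|\tilde w_t|,\qquad\mathcal Q_k=Q(z_k)+\epsilon^{3/2}\bar v_k^2 .
\]
Induction in \eqref{eq:z} and \eqref{eq:pred} gives, in either loop,
\begin{equation}\label{eq:within}
|z_{k+l}|+|u_{k+l}|\le C'(|z_k|+\epsilon\bar v_k+\bar w_k)\qquad(0\le l<L').
\end{equation}
If $v=u$ during these $L'$ steps, it follows that
\[
\big|U^{-L'}z_{k+L'}-(I+\epsilon\Xi_k)z_k\big|\le C'(\epsilon^2|z_k|+\epsilon^2\bar v_k+\bar w_k).
\]
Expand $Q$, bound $\bar v_{k+L'}$ by \eqref{eq:within}, and apply Young's inequality to $|z_k|\bar w_k$. This gives
\[
\mathcal Q_{k+L'}\le Q(z_k)+\epsilon\nabla Q(z_k)\Xi_kz_k+(\epsilon+C'\epsilon^{3/2})|z_k|^2+C'\epsilon^2\bar v_k^2+C'\epsilon^{-1}\bar w_k^2 .
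\]
So for small $\epsilon$, whenever saturation cannot occur during these steps,
\begin{equation}\label{eq:local}
\E_k\mathcal Q_{k+L'}\le(1-\epsilon)\mathcal Q_k+C'\epsilon^{-1}\E_k\bar w_k^2 .
\end{equation}
Together with \eqref{eq:within}, this proves (i).

We need two consequences for the saturated loop. Both assume that $|\tilde w_t|\le\bar w$ at all relevant times, with $\bar w$ sufficiently small.

First, by \eqref{eq:within} there is $q_0>0$ such that $\mathcal Q_k\le q_0$ excludes saturation during the next $L'$ steps. Then \eqref{eq:local} holds. Put $q_1=\epsilon q_0/2$.

Second, there is an integer $n_1$ such that
\begin{equation}\label{eq:run}
|z_k|\le1\ \text{ and }\ \gamma_k=\dots=\gamma_{k+n_1-1}=1\quad\Longrightarrow\quad\mathcal Q_{k+n_1}\le q_1 .
\end{equation}
Indeed, $\mathcal Q_{k+J}\le3$ for small $\epsilon$. From then on, $\Gamma_t=\sum_jK_j=-(\lambda/p)S_{\rm lin}$. During $L'$ steps that start with $\mathcal Q\le3$, we have $|z_t|\le1+\sqrt{6/a_r}$. By \eqref{eq:pred},
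\[
|u_t|\le C\delta/p+C'(\epsilon+\bar w)\le1 .
\]
So there is no saturation, and the derivation of \eqref{eq:local} applies pathwise, with $\kappa'=\kappa/p$. Iterating keeps $\mathcal Q\le3$ and proves \eqref{eq:run}.

\emph{Step 4: convergence.} All design parameters are now fixed. Let $w$ be fast and let $n$ be a large horizon. In this step, constants may depend on everything except $n$. Call a quantity \emph{negligible} if it is $O(\exp(-n^a))$ for some $a>0$.

The input is bounded and $A$ has spectral radius one, so $|z_k|$ is surely bounded by a polynomial in $k$. Put $n_0=\lceil n^{1/3}\rceil$ and $k_0=\lceil n^{\alpha}\rceil$, where $\alpha\in(0,1/3)$ is so small that $W(z_{k_0})\le\sqrt{n_0}$ for large $n$. Put $\bar w=\exp(-n^{\alpha'})$. If $\alpha'\in(0,1/3)$ is small, Markov's inequality shows that only with negligible probability does $|\tilde w_t|$ exceed $\bar w$ for some $t\ge k_0-J$. Replace all such values by zero. This changes the trajectory only on an event of negligible probability, and Steps 2 and 3 now apply from time $k_0$ on.

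Divide the time after $k_0$ into cycles, each with up to three phases.
\begin{itemize}
\item The \emph{approach} proceeds in blocks of $L$ steps until $|z|\le1$.
\item The \emph{trial} lasts $n_1$ steps. If any packet is lost during it, the cycle ends with the trial.
\item Otherwise, the \emph{stay} proceeds in blocks of $L'$ steps until $\mathcal Q>q_0$.
\end{itemize}
Every cycle after the first starts in a fixed bounded set. So for large $n$, every approach starts with $W\le\sqrt{n_0}$. The estimates below are conditional on the past at the start of the phase concerned.

Let $W^{(t)}$ be the value of $W$ after $t$ blocks of an approach. While $W\le2\sqrt{n_0}$, we have $\Omega\le Cn_0^{(1-\varsigma)/2}$. Take $\vartheta=c_1n_0^{-(1-\varsigma)/2}$ with $c_1>0$ small. By \eqref{eq:drift} and the inequality $\exp(s)\le1+s+s^2$ for $|s|\le1$, the process
\[
\exp\big(\vartheta(W^{(t)}+c\tau t/4)\big)
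\]
is a supermartingale until the approach ends or $W$ exceeds $2\sqrt{n_0}$. If the approach lasts more than $n_0$ blocks, this stopped process reaches $\exp(2\vartheta\sqrt{n_0})$. That has probability at most $\exp(-\vartheta\sqrt{n_0})$, which is negligible.

Let $\mathcal Q^{(t)}$ be the value of $\mathcal Q$ after $t$ blocks of a stay, and let $t_*$ be the length of the stay in blocks. By \eqref{eq:run} and \eqref{eq:local},
\[
\E\big[\mathcal Q^{(t)};\,t\le t_*\big]\le(1-\epsilon)^tq_1+C\bar w^2 .
\]
Markov's inequality now gives, for large $n$,
\[
\Pr\{t_*\le n_0\}\le\tfrac12+Cn_0\bar w^2\le\tfrac23
\]
and
\[
\Pr\big\{\mathcal Q^{(t)}>\bar w\text{ for some }n_0\le t\le\min(n,t_*)\big\}\le\frac{n\big((1-\epsilon)^{n_0}q_1+C\bar w^2\big)}{\bar w}.
\]
The last bound is negligible because $\alpha'<1/3$.

Each cycle thus has conditional probability at least $p^{n_1}/3$ of containing a stay longer than $n_0$ blocks. Take a union bound over the first $n_0$ cycles. Outside an event of negligible probability, such a stay begins before time $k_0+Cn_0^2$ and satisfies $\mathcal Q^{(t)}\le\bar w<q_0$ for $n_0\le t\le n$. Time $n$ falls in one of these blocks, so $|z_n|^2\le C\bar w$ by \eqref{eq:within}. On the exceptional event, use the sure polynomial bound. Hence $\E|z_n|^2$ is negligible. So $x$ is fast, and by \eqref{eq:ctrl} so is $u$. This proves (ii).

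\emph{Step 5: nearby probabilities.} If $p$ is changed slightly, the law of $\max(L,L')$ consecutive variables $\gamma_j$ changes by a density uniformly close to one. So \eqref{eq:drift} persists with half the drift, and \eqref{eq:local} persists with the factor $1-\epsilon/2$ and a larger $C'$. The argument for \eqref{eq:run} is pathwise and works equally with $q_1=\epsilon q_0/4$. Step 4 then applies as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

\begin{proof}
An uncontrollable mode with nonnegative real part does not decay. A mode with positive real part diverges under every input bounded by one if its initial value is large. This proves necessity.

For sufficiency, split \eqref{eq:dt} into its exponentially stable part and its part $(A_c,B_c)$ with spectrum on the unit circle. Zero-order-hold sampling preserves controllability when no two eigenvalues differ by a nonzero integer multiple of $2\pi\mathrm i/h$ \cite[Ch.~3]{CF}. So $(A_c,B_c)$ is controllable.

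Let $\mathcal V_l$ be the subspace reachable from columns $l,\dots,m$ of $B_c$, and let $\mathcal V_{m+1}=\{0\}$. Choose a complement of $\mathcal V_{l+1}$ in $\mathcal V_l$ for each $l$. In the resulting coordinates,
\[
x^{(l)}_{k+1}=A^{(l)}x_k^{(l)}+b^{(l)}g_l\sat(u_k^{(l)})+w_k^{(l)},\qquad l=1,\dots,m .
\]
Each pair $(A^{(l)},b^{(l)})$ is controllable, and $w_k^{(l)}$ is a linear function of $x_k^{(i)}$ and $g_i\sat(u_k^{(i)})$ for $i<l$. If block $l$ is empty, put $u^{(l)}=0$. Otherwise, let $u^{(l)}$ be the controller of Proposition \ref{prop}, fed with $\gamma_kx_k^{(l)}$. Together these form a controller \eqref{eq:ctrl}.

We have $w^{(1)}=0$, and each $w_k^{(l)}$ is a function of $\gamma_0,\dots,\gamma_k$. By induction on $l$, Proposition \ref{prop}(ii) shows that all $x^{(l)}$ and $u^{(l)}$ are fast. The exponentially stable part is driven by a fast input, so it is fast as well. This gives \eqref{eq:rate} and (S2). The bound \eqref{eq:rate} is summable, so $x_k\to0$ almost surely. The same induction with Proposition \ref{prop}(i) gives (S1). The last assertion of the proposition covers nearby attack probabilities.
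\end{proof}

\begin{thebibliography}{99}
\bibitem{ML} S. Murugesan and Y.-C. Liu, ``Mixed-triggered reliable control for singular networked cascade control systems with randomly occurring cyber attack,'' arXiv:1903.01024, 2019.
\bibitem{Teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems Control Lett.}, vol. 18, pp. 165--171, 1992.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag, and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Automat. Control}, vol. 39, pp. 2411--2425, 1994.
\bibitem{YSS} Y. Yang, E. D. Sontag, and H. J. Sussmann, ``Global stabilization of linear discrete-time systems with bounded feedback,'' \emph{Systems Control Lett.}, vol. 30, pp. 273--281, 1997.
\bibitem{TB} F. Tyan and D. S. Bernstein, ``Global stabilization of systems containing a double integrator using a saturated linear controller,'' \emph{Int. J. Robust Nonlinear Control}, vol. 9, pp. 1143--1156, 1999.
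\bibitem{Chitour} Y. Chitour, ``Stabilisation of the complex double integrator by means of a saturated linear feedback,'' arXiv:2104.06302, 2021.
\bibitem{ZC} L. Zhang and M. Z. Q. Chen, ``Event-based global stabilization of linear systems via a saturated linear controller,'' \emph{Int. J. Robust Nonlinear Control}, vol. 26, 2016.
\bibitem{Fuller} A. T. Fuller, ``In-the-large stability of relay and saturating control systems with linear controllers,'' \emph{Int. J. Control}, vol. 10, pp. 457--480, 1969.
\bibitem{SY} H. J. Sussmann and Y. Yang, ``On the stabilizability of multiple integrators by means of bounded feedback controls,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991.
\bibitem{LS} Z. Lin and A. Saberi, ``Semi-global exponential stabilization of linear systems subject to `input saturation' via linear feedbacks,'' \emph{Systems Control Lett.}, vol. 21, pp. 225--239, 1993.
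\bibitem{XZ} Q. Xie and B. Zhou, ``Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback,'' arXiv:2609.07281, 2026.
\bibitem{Schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol. 95, pp. 163--187, 2007.
\bibitem{TL} P. Trodden and X. Li, ``When expectation fails: stochastic MPC of linear systems with random input losses,'' arXiv:2606.13421, 2026.
\bibitem{ACW} L. Arnold, H. Crauel, and V. Wihstutz, ``Stabilization of linear systems by noise,'' \emph{SIAM J. Control Optim.}, vol. 21, pp. 451--461, 1983.
\bibitem{ZS} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 21, pp. 660--667, 1976.
\bibitem{vN} J. von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol. 12, pp. 36--38, 1951.
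\bibitem{SJK} R. Sepulchre, M. Jankovi\'c, and P. V. Kokotovi\'c, \emph{Constructive Nonlinear Control}. Springer, 1997.
\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, pp. 502--525, 1982.
\bibitem{CF} T. Chen and B. A. Francis, \emph{Optimal Sampled-Data Control Systems}. Springer, 1995.
\end{thebibliography}

\end{document}
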